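\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Cg}{\mathcal{C}_g}
\newcommand{\R}{\mathbf{R}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\Hb}{\bar H}
\newcommand{\Ib}{\bar I}

\begin{document}
\title{No Fixed Finite Field Approximates the Gaussian Y-Channel with Many Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the $K$-user Y-channel, $K$ single-antenna users exchange private messages through a relay. For three users, the Gaussian capacity region is within a constant gap of a polytope obtained from the binary linear-shift deterministic model. It is shown that this does not extend to large $K$. We construct a Y-channel with a fixed, large number of users and two classes of signal-to-noise ratios (SNRs) that has the following property. For every finite field, each of the Gaussian and the deterministic capacity regions contains rate tuples whose distance from the other region grows linearly in $\log\mathrm{SNR}$. For the binary field, fourteen users suffice. The generalized degrees-of-freedom region of the large channel is not a polytope, so no bounded number of linear inequalities describes its capacity region within a constant gap. The converses hold for arbitrary nonlinear and adaptive codes. They show that the Shannon capacity region of the deterministic channel determines the characteristic of its field, and that the Gaussian channel behaves like characteristic zero.
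\end{abstract}

\section{Introduction}
The study of networks whose nodes both send and receive goes back to Shannon's two-way channel \cite{Shannon}. When such nodes communicate through a relay, most constant-gap results follow one method. One solves the binary linear-shift deterministic model of \cite{ADT}, and then imitates the solution with lattice codes. This was done for the two-way relay channel in \cite{AST} and for two pairs of users in \cite{SAKH}.

In the Y-channel \cite{LeeLim}, every user has a separate message for every other user. Chaaban and Sezgin solved the three-user deterministic Y-channel (DYC) in \cite{CS11}. In \cite{CS12,CS15} they transferred its bi-directional, cyclic and uni-directional strategies to the Gaussian Y-channel (GYC), and approximated the capacity region by eight linear inequalities and nonnegativity. They presented this as a step towards larger networks. The four-user DYC was treated in \cite{Zewail}, and degrees of freedom for $K$ users with fixed gains were studied in \cite{CSK}. Two questions remain for general $K$. Is the GYC always within a constant gap of the DYC? Is it always within a constant gap of a region given by a finite list of linear inequalities?

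Linear deterministic models are known to fail for some other Gaussian networks, also over larger fields \cite{ADT,AK}. There the cause is the information lost when the gains are reduced to integers. This cause is absent from the Y-channel: only the relay hears a superposition, every user can invert its own gain, and only the SNRs matter. It is also known that the characteristic of the field matters for \emph{linear} network codes \cite{DFZ}. But the Shannon capacity of a wireline network does not depend on the alphabet, so this alone says nothing about capacity.

In this paper, both questions are answered in the negative. There is an absolute constant $K_0$ such that, for $K\ge K_0$ and a fixed pattern of strong and weak users, the following hold.
\begin{itemize}
\item The capacity regions of the DYC in different characteristics are all different. On one segment of rate tuples, parametrized by $\kappa\in[0,1]$, the achievable part in characteristic $p$ is exactly $\kappa\le1/p$ (Theorem \ref{T:char}).
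\item For every finite field, the DYC is neither an inner nor an outer approximation of the GYC. The gap in each direction grows linearly in $\log\mathrm{SNR}$. For the binary field this happens with $K=14$ (Theorem \ref{T:main}).
\item The generalized degrees-of-freedom region of the GYC is not a polytope (Theorem \ref{T:poly}).
\end{itemize}
Nonlinear and adaptive codes are allowed throughout. To pass between the two models, we show that for every $K$ they are within a constant gap if the prime is allowed to grow with the SNR (Theorem \ref{T:gap}).

The key step is Lemma \ref{L:conv}, which shows that a code meeting certain bounds inherits the addition of the uplink. Several other ingredients are borrowed. Test networks adapt the reduction of network coding to index coding in \cite{ESG}, and Lemma \ref{L:conv} is in the spirit of dependence balance \cite{HW}. The small example uses the Fano and non-Fano configurations, as in \cite{DFZ}. The large one uses entropic sumset inequalities \cite{Tao,GGMT} and von Staudt's construction, which was applied to the Weyl algebra in \cite{KPY}. Digital simulation of Gaussian networks was developed in \cite{AK2}. Non-polyhedrality is known for wireline networks \cite{CG} and for linear rank cones \cite{Rank}, and uncomputability for Gaussian networks with specially designed links \cite{Wyd}. Here the topology is a star, and only rates and SNRs can be chosen.

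The system model is given in Section \ref{S:model}. Section \ref{S:test} introduces test networks and a toy example. Section \ref{S:char} treats all characteristics. The GYC is studied in Section \ref{S:gyc}, and Section \ref{S:concl} concludes the paper.

\section{System Model}\label{S:model}
There are $K\ge2$ users. User $j$ has an independent uniform message $m_{jk}$ of rate $R_{jk}$ for each user $k\ne j$, and $\R=(R_{jk})$. All nodes are full duplex. A user's input may depend on its messages and on its past observations, and the relay's input on its past observations. Capacity regions are defined by vanishing average error probability, as in \cite{CS15}. Logarithms are to base 2 and $C(x)=\frac12\log(1+x)$.

In the GYC, the relay and user $k$ receive
\[
y_r=\sum_{k}h_kx_k+z_r,\qquad y_k=h_kx_r+z_k .
\]
The noises are independent $\mathcal N(0,1)$, and every node has an average power constraint $P$. We may assume $h_1\ge\dots\ge h_K\ge0$. The capacity region depends only on $\cc=(c_k)$, where $c_k=C(h_k^2P)$, and is denoted $\Cg(\cc)$.

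The DYC over $\F_p$ is specified by integers $n_1\ge\dots\ge n_K\ge0$. User $k$ reaches the levels $1,\dots,n_k$. On each uplink level, the relay receives the sum of the symbols of the users that reach it. In the downlink, user $k$ receives the relay's symbols on levels $1,\dots,n_k$. The capacity region, in $p$-ary symbols per channel use, is $\D_p(\n)$. The DYC over $\F_{p^m}$ is the DYC over $\F_p$ with $m$ times as many levels, so prime fields suffice.

Let $\D_\infty(\n)$ be the set of limits of sequences $\R_\nu\in\D_{p_\nu}(\n)$ with $p_\nu\to\infty$. We put $1/\infty=0$. Distances are in the maximum norm, and the \emph{gap} between two regions is their Hausdorff distance.

\section{The DYC: Test Networks}\label{S:test}
A \emph{test network} consists of a positive integer $t$ and a finite acyclic directed graph with arc capacities $\rho_e\ge0$, whose sum $n_0$ is an integer. It has a set $\mathcal S$ of sources, which have no incoming arcs. Source $i$ has a rate $r_i$, a sink $d(i)\notin\mathcal S$, and an outgoing arc of capacity at least $r_i$.

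A test network defines a DYC with one user per node. The sources are \emph{strong} users with $n_0+t$ levels. All other nodes are \emph{weak} users with $n_0$ levels. It also defines a rate tuple $\R$, with the following messages and no others:
\begin{itemize}
\item a message $m_i$ of rate $r_i$ from source $i$ to $d(i)$;
\item for each arc $e=(u,v)$, a message $m_e$ of rate $\rho_e$ from $v$ to $u$, that is, against the arc.
\end{itemize}
Thus a weak user holds the messages of its incoming arcs and wants those of its outgoing arcs. For $I\subseteq\mathcal S$ write $m_I=(m_i)_{i\in I}$ and $I^c=\mathcal S\setminus I$. Let $r=\sum_i r_i$.

\subsection{An achievable scheme}
\begin{lemma}\label{L:ach}
Let all $b\rho_e$ and $br_i$ be integers, where $b$ is a positive integer. Suppose there are linear maps $L_i:\F_p^{br_i}\to\F_p^{bt}$ and a linear network code with $b\rho_e$ symbols on arc $e$, such that every sink $d(i)$ recovers $m_i$ whenever $\sum_jL_jm_j=0$. Then $\R\in\D_p(\n)$.
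\end{lemma}
\begin{proof}
Use blocks of $b$ channel uses. For an arc $e=(u,v)$, user $u$ applies the local coding map of $e$ to its own messages and sends the result, while $v$ sends $-m_e$ on the same levels. The relay receives their sum $\sigma_e$. This fills the $n_0$ lower levels. On the upper levels it receives $\sum_iL_im_i$.

Let $\tau_i$ be the decoding map of $d(i)$, applied to the messages held by $d(i)$, minus $m_i$. This linear function vanishes whenever the relay receives zero. Hence it is a linear function of what the relay receives. User $u$ obtains $m_e$ from $\sigma_e$, and $d(i)$ obtains $m_i$ from $\tau_i$.

The weak users need at most $bn_0$ symbols in total, because the arcs leaving sources have total capacity at least $r$. In the next block, the relay sends a basis of these linear functions on the lower levels. It completes this to a basis of all its received symbols in the remaining positions, which serves the strong users.
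\end{proof}

\subsection{A converse}
Let $p$ be a prime or $\infty$, and suppose $\R\in\D_p(\n)$. Choose codes, indexed by $\nu$, over $\F_{p_\nu}$, where $p_\nu=p$ or $p_\nu\to\infty$. Their lengths $N_\nu$ tend to infinity, their rates to $\R$, and their error probabilities to zero. Put $a=a_\nu=N_\nu\log p_\nu$, and let $\Pi$ be the whole received sequence of the relay. Define
\[
\Hb(\cdot)=\lim_\nu H(\cdot\mid\Pi)/a_\nu ,
\]
and define $\Ib$ likewise. All limits are taken along one nonprincipal ultrafilter. We say that $A$ \emph{determines} $B$ if $\Hb(B|A)=0$, and that variables are \emph{independent} if $\Hb$ is additive on them.

Every user's observation is a function of $\Pi$. By Fano's inequality, the messages held by a user therefore determine those that it wants. So the $m_e$ obey the functional dependencies of a network code, with $\Hb(m_e)\le\rho_e$ and $\Hb(m_i)\le r_i$. By acyclicity, $m_{\mathcal S}$ determines all messages. Their total rate is $r+n_0$, and $H(\Pi)\le a(n_0+t)$. Hence
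\begin{equation}\label{E:count}
\Hb(m_{\mathcal S})=r+n_0-\lim H(\Pi)/a\ \ge\ r-t .
\end{equation}

\begin{lemma}\label{L:conv}
Suppose that equality holds in \eqref{E:count}. Then there are variables $T_i$ in $G=\F_{p_\nu}^{tN_\nu}$, each a function of $(m_i,\Pi)$, with $\sum_{i\in\mathcal S}T_i=0$ and the following property. For every $I\subseteq\mathcal S$, the sum $T_I=\sum_{i\in I}T_i$ satisfies
\[
\Ib(m_I;m_{I^c}\mid T_I)=0 .
\]
Consequently $\Hb(T_I)=\Ib(m_I;m_{I^c})$, and $T_I$ determines every variable that is determined both by $m_I$ and by $m_{I^c}$.
\end{lemma}
\begin{proof}
Write $\Pi=(\Pi_{\rm low},\Pi_{\rm up})$ for the lower $n_0$ and upper $t$ levels. For any string $\pi$, let $T_i(m_i,\pi)$ be the sequence that source $i$ sends on the upper levels when its observations are generated from $\pi$. Let
\[
F(\pi)=\Big\{m_{\mathcal S}:\ \sum_iT_i(m_i,\pi)=\pi_{\rm up}\Big\}.
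\]
The true messages lie in $F(\Pi)$.

For fixed $\pi_{\rm low}$, the sets $F(\pi)$ are disjoint. Indeed, at the first time at which two such strings differ, the inputs depend only on $m_{\mathcal S}$ and the common past, so their sum cannot equal both. If $M$ is the number of values of $m_{\mathcal S}$, then $|F(\pi)|/M$ is thus a sub-probability distribution in $\pi_{\rm up}$. Gibbs' inequality gives
\[
\log M-\mathbb E\log|F(\Pi)|\ \ge\ H(\Pi_{\rm up}|\Pi_{\rm low})\ \ge\ H(\Pi)-an_0=at-o(a).
\]
Therefore $\mathbb E\log|F(\Pi)|\le H(m_{\mathcal S}|\Pi)+o(a)$.

Subtract $\Pi_{\rm up}$ from one of the $T_i$, so that $T_I=-T_{I^c}$. Given $\Pi$ and $T_I$, resample $m_{I^c}$ independently of $m_I$. The resulting tuple still lies in $F(\Pi)$, and its entropy given $\Pi$ is
\[
H(m_{\mathcal S}|\Pi)+I(m_I;m_{I^c}\mid T_I,\Pi).
\]
So the last term is $o(a)$. The consequences follow since, given $\Pi$, the sum $T_I$ is a function of either side.
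\end{proof}

\subsection{DYC: A toy example}
Take $t=1$ and four unit-rate sources with messages $m_0,\dots,m_3$. A \emph{gate} $w\leftarrow(u,v)$ consists of two nodes. The first receives unit arcs from $u$ and $v$. It is joined by a unit arc, whose message we call $w$, to the second node, from which all arcs using $w$ start. Each sink receives unit arcs from the listed variables. Consider two networks:
\[
\begin{array}{c|ccc|cccc}
 & w_1&w_2&w_3&d(2)&d(3)&d(1)&d(0)\\ \hline
A&(m_0,m_1)&(m_0,m_2)&(w_1,w_2)&(w_1,m_3)&(w_2,m_1)&(w_3,m_2)&(w_3,m_3)\\
B&(m_0,m_1)&(m_0,m_2)&(m_0,m_3)&(w_1,m_3)&(w_2,m_1)&(w_3,m_2)&(w_1,w_2,w_3)
\end{array}
\]
Both have $14$ nodes. Network $B$ has $18$ arcs and $A$ has $17$. We give one arc leaving source $0$ in $A$ capacity two, so that $n_0=18$ in both.

For achievability, apply Lemma \ref{L:ach} with the constraint $m_0+m_1+m_2+m_3=0$ and with $w_j=m_0+m_j$. In $A$ this works for $p=2$, since then $w_3=w_1+w_2$. In $B$ it works for odd $p$, since $w_1+w_2+w_3=2m_0$.

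For the converse, suppose that one of the two rate tuples lies in $\D_p(\n)$. By \eqref{E:count}, $\Hb(m_{\mathcal S})\ge3$. The triples $(m_0,m_1,m_2)$ and $(m_0,m_1,m_3)$ determine all sources. So does $(w_3,m_2,m_3)$ in $A$, and $(m_0,m_2,m_3)$ in $B$. Hence $\Hb(m_{\mathcal S})=3$, and every pair of sources has entropy $2$.

If a sink recovers $m_i$ from $(w,m_j)$, it follows that $\Hb(w)=1$ and that $(m_i,m_j)$ determines $w$. In both networks, each $w_j$ is therefore determined by $(m_0,m_j)$ and also by the other two sources. By Lemma \ref{L:conv}, $T_0+T_j$ determines $w_j$ and has entropy $2+2-3=1$. So $w_j$ and $T_0+T_j$ determine each other.

Moreover, each source is determined by the other three, so $T_i$ determines $m_i$. Thus if $(w_1,w_2,w_3)$ determines $T_0$, it determines all sources and has entropy $3$. Now use
\[
(T_0+T_1)+(T_0+T_2)+(T_0+T_3)=2T_0 .
\]
In $A$ with $p\ne2$, this identity shows that the triple determines $T_0$. But its entropy is at most $2$, as $(w_1,w_2)$ determines $w_3$. In $B$ with $p=2$, the identity shows that the triple has entropy at most $2$. But it determines $m_0$, and hence $T_0$. Both cases are impossible, and we have the following result.

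\begin{theorem}\label{T:toy}
Let $K=14$, $n_1=\dots=n_4=19$ and $n_5=\dots=n_{14}=18$. Then neither of $\D_2(\n)$ and $\D_\infty(\n)$ contains the other.
\end{theorem}

\section{The DYC: All Characteristics}\label{S:char}
We now treat all primes with one channel. The converse needs linear algebra, although the codes are arbitrary and the prime may be unbounded. We first build a setting in which this linear algebra is valid.

\subsection{Subgroups of random variables}
Let $G_\nu$ be vector spaces over $\F_{p_\nu}$ with $\log|G_\nu|=O(a_\nu)$ and $a_\nu\to\infty$. Consider sequences $\xi=(\xi_\nu)$ of $G_\nu$-valued random variables on $[0,1]$. In this subsection, $\Hb(\xi)=\lim H(\xi_\nu)/a_\nu$ has no conditioning. Let $\mathcal M$ be the additive group of these sequences, modulo those with $\Hb(\xi)=0$. Multiplication by an integer $k$ with $0<|k|<p$ preserves $\Hb$, and so is injective on $\mathcal M$. If $p$ is finite, then $p\mathcal M=0$.

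Write $\xi\boxplus V$ for the sum of exactly independent copies, and put
\[
\langle V\rangle=\{\xi\in\mathcal M:\ \Hb(\xi\boxplus V)=\Hb(V)\}.
\]
Membership depends only on the laws of $\xi$. Call $V$ \emph{flat} if $V\in\langle V\rangle$, and let $\mathcal L$ be the family of all $\langle V\rangle$ with $V$ flat. Define $\dim\langle V\rangle=\Hb(V)$. This is the largest entropy of an element of $\langle V\rangle$.

\begin{lemma}\label{L:lat}
The members of $\mathcal L$ are subgroups, and $\mathcal L$ is closed under sums and intersections. For flat $V,W$ we have $\langle V\rangle+\langle W\rangle=\langle V\boxplus W\rangle$. For $X,Y\in\mathcal L$,
\[
\dim(X+Y)+\dim(X\cap Y)=\dim X+\dim Y .
\]
If $X\subseteq Y$ and $\dim X=\dim Y$, then $X=Y$.
\end{lemma}
\begin{proof}
For independent variables, data processing and the Ruzsa triangle inequality \cite{Tao} give
\begin{align}
H(\xi+U+V)-H(U+V)&\le H(\xi+U)-H(U),\label{E:dp}\\
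H(\xi)+H(V-W)&\le H(\xi+V)+H(\xi+W).\label{E:rz}
\end{align}
By \eqref{E:dp}, $\langle U\rangle\subseteq\langle U\boxplus V\rangle$. Also by \eqref{E:dp}, $U\in\langle V\rangle$ implies $\langle U\rangle\subseteq\langle V\rangle$. Below, $V,W$ are flat and primes denote fresh independent copies.

\emph{Subgroups.} By \eqref{E:rz}, $-V\in\langle V\rangle$. Hence $\langle -V\rangle=\langle V\rangle$, which gives closure under negation. If $\xi,\eta\in\langle V\rangle$ have any joint law, then
\[
I(\xi+\eta;\ \xi+\eta+V'+V'')\le I(\xi;\xi+V')+I(\eta;\eta+V'')=o(a).
\]
So $\Hb((\xi+\eta)\boxplus V)\le\Hb(V\boxplus V)=\Hb(V)$.

\emph{Sums.} By \eqref{E:dp}, $V\boxplus W$ is flat and its subgroup contains $\langle V\rangle$ and $\langle W\rangle$. Conversely, let $\xi\in\langle V\boxplus W\rangle$. Take $\xi,V,W$ independent and put $S=\xi+V+W$, so that $I(\xi;S)=o(a)$. The strong functional representation lemma \cite{LE} gives $Z$ independent of $\xi$ such that $S$ is a function of $(\xi,Z)$ and
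\[
H(S|Z)\le I(\xi;S)+\log(I(\xi;S)+1)+4=o(a).
\]
By adding independent randomness to $Z$, we make $V,W$ functions of $(\xi,Z)$ as well. The three quantities
\[
H(S|Z=z),\quad H(V+V'|Z=z)-H(V'),\quad H(W+W'|Z=z)-H(W')
\]
are nonnegative with mean $o(a)$. Fix $z$ at which all are $o(a)$. Then $\xi=S-V-W$ is a sum of a null element, an element of $\langle V\rangle$ and an element of $\langle W\rangle$, all functions of $\xi$.

\emph{Intersections.} Let $X=\langle V\rangle\cap\langle W\rangle$ and $\delta=\Hb(V)+\Hb(W)-\Hb(V\boxplus W)$. By \eqref{E:rz} with $-W$ in place of $W$, every $\xi\in X$ has $\Hb(\xi)\le\delta$.

Take $V,W$ independent and $S=V+W$. The mean of $H(V|S=s)$ is $a\delta+o(a)$. The nonnegative quantities $H(V+V'|S=s)-H(V')$ and $H(W+W'|S=s)-H(W')$ have mean $o(a)$. Since all entropies are $O(a)$, Markov's inequality gives a value $s$ at which the first is at least $a\delta-o(a)$ and the other two are $o(a)$. Let $U$ have the law of $V$ given $S=s$. Then $U\in\langle V\rangle$ and $s-U\in\langle W\rangle$, so $U\in X$ and $\Hb(U)=\delta$.

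For $\xi\in X$ we have $\xi\boxplus U\in X$, and hence $\Hb(\xi\boxplus U)\le\Hb(U)$. Thus $U$ is flat and $X=\langle U\rangle$. The same argument proves the last assertion of the lemma.
\end{proof}

\subsection{From subspace conditions to rates}
A \emph{configuration} is a finite set of points $X_i$ with finitely many conditions of two kinds:
\[
\text{(U)}\quad\dim\sum_{i\in I}X_i\le\rho,\qquad\qquad
\text{(D)}\quad X_i\cap\sum_{j\in J}X_j=0\quad(i\notin J).
\]
A \emph{linear realization} over $\F_p$ consists of $b$-dimensional subspaces of $\F_p^{3b}$ that satisfy the conditions, with dimensions divided by $b$. An \emph{entropic realization} in characteristic $p$ consists of members of some $\mathcal L$, each of dimension one, that satisfy them.

We first add \emph{twins}. A twin of $X_i$ is a new point $X_{i'}$ with the condition $\dim(X_i+X_{i'})\le1$, so that it equals $X_i$ in every realization. Give every point a twin, and move each condition (D) to a further twin of its point $X_i$. Each point $i$ of the enlarged set $\mathcal P$ now carries exactly one condition (D), with a set $J_i$ that may be empty.

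The test network of the configuration has $t=3$ and the following parts.
\begin{itemize}
\item For each $i\in\mathcal P$ there is a source of rate $1$. Its sink receives an arc from every source outside $J_i\cup\{i\}$.
\item For each condition (U), with data $(I,\rho)$, there is a source $\ell$ of rate $3$ and a helper node. The helper receives arcs from the sources in $I$. The sink of $\ell$ receives an arc of capacity $\rho$ from the helper, and an arc from every source outside $I\cup\{\ell\}$.
\item One arc between two new nodes has its capacity chosen to make $n_0$ an integer.
\end{itemize}
Every arc leaving a source has the rate of that source as its capacity.

\begin{lemma}\label{L:conf}
If the capacities are rational and the configuration has a linear realization over $\F_p$, then $\R\in\D_p(\n)$. If $\R\in\D_p(\n)$, where $p$ is a prime or $\infty$, then the configuration has an entropic realization in characteristic $p$.
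\end{lemma}
\begin{proof}
For the first claim, take direct sums of copies so that $b$ clears all denominators. Let $L_i$ be an isomorphism onto $X_i$ for $i\in\mathcal P$, and let $L_\ell$ be the identity. The sink of $i$ learns $L_im_i+\sum_{j\in J_i}L_jm_j$, and hence $m_i$. The helper forwards $\sum_{i\in I}L_im_i$, which lets the sink of $\ell$ recover $m_\ell$. Lemma \ref{L:ach} applies. We prove the second claim in three steps.

\emph{Step 1: sums of the $T_i$.} Each $m_\ell$ is determined by the other sources. So equality holds in \eqref{E:count}, and for each $\ell$ the other sources are independent with full entropy. Apply Lemma \ref{L:conv}. Each $m_i$, $i\in\mathcal P$, is determined by the other sources, hence by $T_i$. Therefore the $T_i$, $i\in\mathcal P$, are independent with $\Hb(T_i)=1$.

For a condition (U), let $O=\mathcal S\setminus(I\cup\{\ell\})$. Then
\begin{equation}\label{E:U}
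\Hb(T_I)=\Ib(m_I;m_O,m_\ell)\le\Hb(m_\ell|m_O)\le\rho .
\end{equation}
For $I=J_i\cup\{i\}$, the message $m_i$ is determined by $m_I$ and by $m_{I^c}$, hence by $T_I$. Thus
\begin{equation}\label{E:D}
\Hb(T_{J_i}+T_i)=\Hb(T_{J_i},m_i)=\Hb(T_{J_i})+1 .
\end{equation}

\emph{Step 2: flat variables.} We use the entropic Balog--Szemer\'edi--Gowers argument \cite{Tao,GGMT}. Let $S=A+B$, and let $(A_1,B_1)$, $(A_2,B_2)$ be conditionally independent copies of $(A,B)$ given $S$. For $\Delta=A_1-B_2=A_2-B_1=A_1+A_2-S$, submodularity gives
\[
H(\Delta)\le H(\Delta,A_1)+H(\Delta,B_1)-H(\Delta,A_1,B_1)\le 2H(A)+2H(B)-\big(2H(A,B)-H(S)\big).
\]
Therefore
\begin{equation}\label{E:bsg}
H(A_1+A_2|S)\le H(S)+2I(A;B).
\end{equation}

For $i\in\mathcal P$, let $i'$ be a point paired with $i$ by a twin condition, and let $S_i=T_i+T_{i'}$. By \eqref{E:U} and independence, $\Hb(S_i)=1$ and $\Ib(S_i;T_i)=0$. With fresh randomness for each $i$, draw $\tilde S_i$ from the law of $S_i$ given $(T_i,\Pi)$. Then draw $V_i$ from the law of $T_i$ given $(S_i,\Pi)$, evaluated at $(\tilde S_i,\Pi)$. Put $\Omega=(\Pi,(\tilde S_i)_i)$. Since
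\[
I\big((T_i)_i;\Omega\mid\Pi\big)\le\sum_iI(T_i;\tilde S_i\mid\Pi)=o(a),
\]
the conclusions of Step 1 about the $T_i$ remain true when we condition on $\Omega$.

Given $\Omega$, the $V_i$ are exactly independent of each other and of $(T_i)_i$, and $H(V_i|\Omega)=a+o(a)$. Given $(\Pi,\tilde S_i)$, the variables $T_i$ and $V_i$ are independent with the same law. Let $V_i'$ be a further copy of $V_i$ given $\Omega$. Then \eqref{E:bsg} shows that $H(T_i+V_i|\Omega)$ and $H(V_i+V_i'|\Omega)$ are at most $a+o(a)$.

To remove the conditioning, fix a long sequence of values of $\Omega$ whose empirical law is close to that of $\Omega$. Concatenate independent samples from the corresponding conditional laws, and multiply $a$ by the length of the sequence. We obtain unconditioned variables with the same limiting entropies. Now $V_i$ is flat, $X_i=\langle V_i\rangle$ has dimension one, and $T_i\in X_i$.

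\emph{Step 3: dimensions.} For $I\subseteq\mathcal P$ put $V_I=\sum_{i\in I}V_i$. By Lemma \ref{L:lat}, $\sum_{i\in I}X_i=\langle V_I\rangle$. This subgroup contains $T_I$, so $\Hb(T_I)\le\Hb(V_I)$. On the other hand, since the $V_i$ are independent of the $T_i$,
\[
|I|-\Hb(T_I)=\Hb\big((T_i)_{i\in I}\mid T_I\big)\le\Hb\big((T_i+V_i)_{i\in I}\mid T_I+V_I\big)\le|I|-\Hb(V_I).
\]
Thus $\dim\sum_{i\in I}X_i=\Hb(T_I)$. The conditions now follow from \eqref{E:U}, \eqref{E:D} and Lemma \ref{L:lat}.
\end{proof}

\subsection{From operator equations to subspace conditions}
Consider finitely many operator symbols, including $0$ and $1$, finitely many equations of the form $E=BA+D$, and upper bounds on the normalized ranks of some symbols. We always include the equation $0=1\cdot0+0$, which forces the symbol $0$ to be zero. Any equation between sums of products can be written in this form by naming intermediate results.

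The associated configuration has points $X_1,X_2,X_3$, points $\Gamma_{12}(A),\Gamma_{23}(A),\Gamma_{13}(A)$ for each symbol $A$, and a point $W$ for each equation. We write $X\le Y\oplus Z$ for the two conditions $Y\cap Z=0$ and $\dim(X+Y+Z)\le2$. Together they imply $X\subseteq Y+Z$. The conditions are:
\begin{enumerate}
\item $X_1\cap X_2=0$, $X_3\cap(X_1+X_2)=0$, and $X_i\le\Gamma_{ij}(A)\oplus X_j$;
\item $\Gamma_{12}(1)\cap X_1=0$ and $\Gamma_{23}(1)\cap X_2=0$;
\item $\Gamma_{13}(A)\le\Gamma_{12}(A)\oplus\Gamma_{23}(1)$ and $\Gamma_{13}(A)\le\Gamma_{12}(1)\oplus\Gamma_{23}(A)$;
\item for each equation, $W\le\Gamma_{12}(A)\oplus X_3$, $\ W\le\Gamma_{13}(D)\oplus X_2$, and $\Gamma_{13}(E)\le W\oplus\Gamma_{23}(B)$;
\item for each bound $\operatorname{rank}A\le\rho$, the condition $\dim(X_1+\Gamma_{12}(A))\le1+\rho$.
\end{enumerate}

A solution in $b\times b$ matrices gives a linear realization. The $X_i$ are the three blocks of $\F_p^{3b}$. The subspace $\Gamma_{ij}(A)$ consists of the vectors with $v$ in block $i$, $-Av$ in block $j$, and zero in the remaining block. Finally, $W=\{(v,-Av,-Dv)\}$.

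Conversely, take an entropic realization. By 1), $\Gamma_{ij}(A)\oplus X_j=X_i\oplus X_j$. So $\Gamma_{ij}(A)=\{v-A_{ij}v:v\in X_i\}$ for a homomorphism $A_{ij}:X_i\to X_j$. For $Y\subseteq X_i$ and $Z\subseteq X_j$ in $\mathcal L$, the subgroups
\[
A_{ij}Y=(Y+\Gamma_{ij}(A))\cap X_j,\qquad A_{ij}^{-1}Z=(Z+\Gamma_{ij}(A))\cap X_i
\]
belong to $\mathcal L$. Since $Y+\Gamma_{ij}(A)+X_j$ has dimension two, Lemma \ref{L:lat} gives the rank--nullity formula
\begin{equation}\label{E:rn}
\dim A_{ij}Y=\dim Y-\dim(Y\cap\ker A_{ij}).
\end{equation}
By 2), the maps $1_{12}$ and $1_{23}$ are injective, and hence bijective. We use them to identify the three $X_i$ with one group $X$. Comparing components in 3) gives $A_{12}=A_{23}=A_{13}$, which we call $A$.

In 4), write $v-E_{13}v=w+(v'-B_{23}v')$ with $w\in W$ and $v'\in X_2$. The first component of $w$ is $v$, so $w=v-A_{12}v-D_{13}v$. Hence $v'=A_{12}v$ and $E=BA+D$. By 5) and \eqref{E:rn}, $\dim AX\le\rho$. We have obtained endomorphisms of $X$ that satisfy the equations and the rank bounds, and for which dimensions can be counted as usual.

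\subsection{A system that detects the characteristic}
For parameters $\kappa,\lambda,\sigma\in[0,1]$, consider the union of the following two systems:
\begin{gather}
\alpha u=u\alpha+u,\qquad u'u=1,\qquad\operatorname{rank}\alpha\le1-\kappa;\label{E:S1}\\[1ex]
\begin{gathered}
xy=yx,\quad\beta x=x\beta+x,\quad\beta y=y\beta+y,\quad\beta g=g,\quad\beta'\beta=1,\\
g+xx'+yy'=1,\quad x=xf,\quad y=yf,\quad\operatorname{rank}g\le\lambda,\quad\operatorname{rank}f\le1-\sigma .
\end{gathered}\label{E:S2}
\end{gather}
In its test network, give the separate arc the capacity $\kappa+1-\lambda+\sigma$. Then the number $K_0$ of users and the integer level vector $\n$ do not depend on the parameters. The rate tuple $\R(\kappa,\lambda,\sigma)$ is affine in them.

\subsubsection{Achievability}
On $\F_p^p$, with basis $(e_j)_{j\in\F_p}$, put $\alpha e_j=je_j$ and $ue_j=e_{j+1}$. This solves \eqref{E:S1} with $\kappa=1/p$, and also with $\kappa=0$. System \eqref{E:S2} with $(\lambda,\sigma)=(1,0)$ is solved by $x=y=x'=y'=0$ and $g=f=\beta=\beta'=1$. By time sharing, $\R(\kappa,1,0)\in\D_p(\n)$ for $0\le\kappa\le1/p$.

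Next let $q>N$ be a prime, and consider $\F_q[x,y]/(x,y)^N$, of dimension $d=N(N+1)/2$. Let $x,y$ act by multiplication, and let $\beta$ multiply a monomial of degree $k$ by $k+1$. Let $g$ project onto the constants and $f$ onto the degrees below $N-1$. Let $x'$ divide by $x$ those monomials that are divisible by $x$. Let $y'$ divide the positive pure powers of $y$ by $y$. Both vanish on all other monomials. This solves \eqref{E:S2} with $(\lambda,\sigma)=(1/d,N/d)$. A tensor product with the solution of \eqref{E:S1} gives
\begin{equation}\label{E:tri}
\R(0,1/d,N/d)\in\D_q(\n)\qquad\text{for all primes }q>N .
\end{equation}

\subsubsection{Converse}
Suppose $\R(\kappa,\lambda,\sigma)\in\D_p(\n)$. By Lemma \ref{L:conf} and the previous subsection, there are endomorphisms of a group $X$ of dimension one that satisfy \eqref{E:S1} and \eqref{E:S2}.

The map $u$ is injective, so each subgroup $u^j\ker\alpha$ has dimension at least $\kappa$. On it, $\alpha$ acts as multiplication by $j$. For any integer $k\le p$, the sum of these subgroups over $0\le j<k$ is direct. Indeed, $\prod_{i\ne j}(\alpha-i)$ kills all summands except the $j$th, on which it is injective. Hence $k\kappa\le1$, and so $\kappa\le1/p$. This includes the case $p=\infty$.

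Now let $p$ be finite, and put
\[
Y_k=\sum_{i+j=k}x^iy^jgX,\qquad Z_k=\sum_{i+j=k}x^iy^jX .
\]
Then $\dim Y_k\le(k+1)\lambda$, and $\beta$ acts on $Y_k$ as $k+1$. As $\beta$ is injective, $Y_{p-1}=0$. From $X=gX+xX+yX$ we get $Z_k=Y_k+Z_{k+1}$. So $Z=Z_{p-1}$ satisfies
\[
Z=xZ+yZ,\qquad \dim Z\ge1-\tbinom p2\lambda .
\]
By induction, $Z=x^kZ+yZ$ for every $k$. The subgroup $Z\cap y^{-1}(x^kZ)$ contains $x^kZ$. By \eqref{E:rn}, its dimension is
\[
(\dim Z-\dim yZ)+\dim(yZ\cap x^kZ)=\dim x^kZ .
\]
The two subgroups are therefore equal, and $Z\cap\ker y\subseteq x^kZ$. Since $\ker f\subseteq\ker x\cap\ker y$, it follows that
\[
\dim(Z\cap\ker f)\le\dim(x^kZ\cap\ker x)=\dim x^kZ-\dim x^{k+1}Z .
\]
The right side tends to zero as $k\to\infty$. Hence $\sigma\le\dim\ker f\le1-\dim Z\le\binom p2\lambda$. The tuple in \eqref{E:tri} violates this when $N>\binom p2$. We have proved the following.

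\begin{theorem}\label{T:char}
There are a number of users $K_0$, an integer level vector $\n$ with two distinct positive entries, and an affine family $\R(\kappa)$, $0\le\kappa\le1$, with the following properties.
\begin{enumerate}
\item[(a)] For $p$ a prime or $\infty$, $\R(\kappa)\in\D_p(\n)$ if and only if $\kappa\le1/p$.
\item[(b)] For every prime $p$, some rate tuple lies in $\D_q(\n)$ for all sufficiently large primes $q$, but not in $\D_p(\n)$.
\end{enumerate}
In particular, for every prime $p$, neither of $\D_p(\n)$ and $\D_\infty(\n)$ contains the other.
\end{theorem}

Isolated nodes may be added to a test network. Theorems \ref{T:toy} and \ref{T:char} therefore remain true with any number of additional weak users.

\section{The GYC}\label{S:gyc}
We now identify $\D_\infty$ with the GYC by letting each channel simulate the other. Put $\gamma=2K\log K+6K$. Adding a scalar to a vector and taking $(\cdot)^+$ are componentwise operations.

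\subsection{Real numbers of levels}
A \emph{protocol} over $\F_p$ is a fixed finite sequence of steps, in which shared randomness is allowed. In an uplink step of type $j$, users $1,\dots,j$ each send a symbol and the relay receives the sum. In a downlink step of type $j$, the relay sends a symbol to these users. The \emph{cost} for user $k$ is $\log p$ times the larger of its numbers of uplink and downlink steps. The \emph{yield} is the tuple of the $I(m_{jk};\hat m_{jk})$, where the messages are independent and uniform and $\hat m_{jk}$ is the receiver's estimate.

For real $n_1\ge\dots\ge n_K\ge0$, let $\D_p(\n)$ be the closure of the set of $\R\ge0$ such that, for some $a>0$, some protocol has cost at most $a\n$ and yield at least $a\R$. Define $\D_\infty(\n)$ from these regions as before.

\begin{lemma}\label{L:real}
For integer $\n$, this definition gives the capacity region of the DYC. Moreover, $\D_p(s\n)=s\D_p(\n)$ for $s>0$. If $\R\in\D_p(\n)$ and $\theta\ge0$, then $(\R-\theta)^+\in\D_p((\n-\theta)^+)$.
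\end{lemma}
\begin{proof}
A code is a protocol, and Fano's inequality gives its yield. Conversely, the sets of levels reached by the users are nested. So all steps of a large batch of copies of a protocol can be assigned to distinct positions in a frame of channel uses, at the length prescribed by the cost. Start one batch in each frame, and advance each running batch by one step per frame. After the start-up, one batch is completed per frame. Random outer codes for the induced memoryless channels from $m_{jk}$ to $\hat m_{jk}$ then achieve the yield, and the shared randomness can be fixed afterwards.

Homogeneity is clear. Running protocols side by side gives $\D_p(\n)+\D_p(\n')\subseteq\D_p(\n+\n')$. For the last claim, note that $R_{kl}\le\min(n_k,n_l)$ by the cut-set bound. For any $j$, the relay can simulate the users $k>j$ internally, with dummy messages. Their costs become zero, and the rates among users $1,\dots,j$ are unchanged. Time-share these protocols with weights $\omega_j-\omega_{j+1}$, where $\omega_j=(1-\theta/n_j)^+$, $\omega_j=0$ if $n_j=0$, and $\omega_{K+1}=0$. User $k$ then has cost $(n_k-\theta)^+$. The rate $R_{kl}$ becomes $\min(\omega_k,\omega_l)R_{kl}\ge R_{kl}-\theta$.
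\end{proof}

In particular, the $p$-ary model of a GYC, which has $c_k/\log p$ levels for user $k$, has the capacity region $\D_p(\cc)$ in bits. Rounding the numbers of levels changes this region by at most $\log p$.

We use two standard properties of a uniformly random matrix $\mathbf H$ over $\F_p$ with $L$ columns, as in \cite{KM}. Here $p$ is fixed and $L\to\infty$. The \emph{size} of $\mathbf H$ is $\log p$ times its number of rows.
\begin{itemize}
\item[(H1)] A vector from a known set of $2^{L\theta}$ vectors is identified by its image, with probability tending to one, at size $L\theta+o(L)$. This is the union bound. In particular, if users $1,\dots,j$ hold integer vectors in $[0,b)^L$ and $p\ge jb$, the relay can learn their integer sum at cost $L\log(jb)+o(L)$.
\item[(H2)] At a suitable size $L\theta-o(L)$, the map $v\mapsto\mathbf Hv+\delta$, with $\delta$ uniform, takes any prescribed value on a given set of $2^{L\theta}$ vectors with probability tending to one. This follows from pairwise independence and Chebyshev's inequality.
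\end{itemize}
Fresh matrices and shifts are used each time. In the next two subsections, $p\ge K2^{c_1+1}$.

\subsection{Simulating the GYC on the DYC}
A node that knows $\phi\in[0,1)$ can give another node an exact sample of $\mathcal N(\phi,v)$, for $v\ge1/K$, by rejection sampling from a shared sequence. The envelope of these densities has integral $\mu=1+(2\pi v)^{-1/2}\le\sqrt{2K}$. The accepted index therefore has mean $\mu$, and a prefix code describes it with at most $2\log\mu+1\le\log K+2$ bits on average. We also use that a sign and a unary code describe $\lfloor x\rfloor$ with at most $|x|+2$ bits.

Fix a code for the GYC, and run $L$ independent copies of it. Put $n_k=\lceil c_k\rceil$ and $n_{K+1}=0$, so that $2^{n_k}\ge h_k\sqrt P$.

\subsubsection{Uplink}
User $k$ writes
\[
h_kx_k=2^{n_k}O_k+\sum_{j\ge k}2^{n_{j+1}}D_{kj}+\phi_k ,
\]
with integers $O_k$ and $0\le D_{kj}<2^{n_j-n_{j+1}}$, and $\phi_k\in[0,1)$. By (H1), the relay learns each $\sum_{k\le j}D_{kj}$ through steps of type $j$. These cost user $k$ at most $n_k+K\log K$ bits per simulated channel use.

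On steps of type $K$, each user in turn sends $O_k$ and a sample of $\mathcal N(\phi_k,1/K)$. By the power constraint, $O_k$ needs at most $3$ bits, averaged over time and over the copies. Adding all these terms, the relay obtains an exact sample of $y_r$. The cost for user $k$ is at most $n_k+K\log K+K(\log K+5)\le c_k+\gamma$.

\subsubsection{Downlink}
Let $v=x_r/\sqrt P$. The relay sends $\lfloor v\rfloor$ to all users, and the binary digits $n_{j+1}+1,\dots,n_j$ of its fractional part on steps of type $j$. User $k$ then knows $v_k$ with $\phi_k=h_k\sqrt P(v-v_k)\in[0,1)$. A sample of $\mathcal N(\phi_k,1)$, sent on steps of type $K$, gives it an exact sample of $y_k$. The cost is at most $n_k+3+K(\log K+2)\le c_k+\gamma$.

At each time, we reserve for the variable-length descriptions their expected total length plus $o(L)$. The probability of any overflow or hashing error tends to zero. By Fano's inequality, the yield per copy is thus that of the Gaussian code, up to $o(1)$. Hence
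\begin{equation}\label{E:outer}
\Cg(\cc)\subseteq\D_p(\cc+\gamma).
\end{equation}

\subsection{Simulating the DYC on the GYC}
Let $l_k=\lfloor c_k-K\log K-4\rfloor^+\ge(c_k-\gamma)^+$. Only the users $1,\dots,K'$ with $l_k>0$ take part, and we put $l_{K'+1}=0$. We show that a frame of $L$ channel uses carries steps of total cost $Ll_k-o(L)$ for each of them.

\subsubsection{Uplink}
Put $b_j=2^{l_j-l_{j+1}}$, $B_{K'}=8K$ and $B_{j-1}=Kb_jB_j$. User $k$ sends $Q_k/h_k$, where
\[
Q_k=D_{k0}+\sum_{j=k}^{K'}B_jD_{kj},\qquad D_{k0}\in[0,8)^L,\quad D_{kj}\in[0,b_j)^L
\]
are integer vectors. The entries of $Q_k$ are less than $B_kb_k\le8K^K2^{l_k}\le2^{c_k-1}\le h_k\sqrt P$, so the power constraint holds.

By (H2), the user can choose $D_{kj}$ so that $\mathbf H_jD_{kj}+\delta_{kj}$ equals its $\F_p$-symbols for layer $j$, where $\mathbf H_j$ has size $L\log b_j-o(L)$. It then chooses $D_{k0}$ so that $\mathbf H_0Q_k+\delta_{k0}=0$, where $\mathbf H_0$ has size $3L-o(L)$. If a choice is impossible, it stays silent.

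The relay rounds its observation to integers and applies $\mathbf H_0$, which reveals the image of the rounded noise. A rounded $\mathcal N(0,1)$ variable has entropy below $2.2$ bits. By (H1), applied to its typical set, the relay recovers the rounded noise modulo $p$. It thus obtains $\sum_kQ_k$ modulo $p$, and hence exactly, since the entries are less than $p$. There are no carries between layers. So the relay obtains every $\sum_{k\le j}D_{kj}$, and from it the $\F_p$-sum of the symbols in layer $j$.

\subsubsection{Downlink}
Use superposition coding for the degraded broadcast channel, with a shared random shift of the data. Give layers $1,\dots,j$ the total power $P_j=\min(P,h_{j+1}^{-2})$, where $P_0=0$ and $P_K=P$. Users $1,\dots,j$ can decode layer $j$ at any rate below
\[
C(h_j^2P_j)-C(h_j^2P_{j-1})\ \ge\ c_j-c_{j+1}-\tfrac12 ,
\]
where $c_{K+1}=0$. An active user $k$ therefore receives at least $c_k-K/2>l_k$ bits per channel use.

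In both directions, a step of type $j$ can use any layer $j'\ge j$. We pipeline a given protocol over a fixed number of frames, as in Lemma \ref{L:real}. We let $L$ tend to infinity, then the number of frames, and we apply outer codes. The power constraints hold for every value of the shared randomness, so it can be fixed. This gives
\begin{equation}\label{E:inner}
\D_p((\cc-\gamma)^+)\subseteq\Cg(\cc).
\end{equation}

Lemma \ref{L:real} turns \eqref{E:outer} and \eqref{E:inner} into a gap of at most $\gamma$ between $\Cg(\cc)$ and $\D_p(\cc)$. Apply this with $\cc=s\n$. The gap between $\D_p(\n)$ and $\D_q(\n)$ is then at most $2\gamma/s$ whenever $p,q\ge K2^{sn_1+1}$. So these regions converge, and we obtain the following.

\begin{theorem}\label{T:gap}
For every $K\ge2$, all gains, and every prime $p\ge K2^{c_1+1}$, the gap between $\Cg(\cc)$ and $\D_p(\cc)$ is at most $\gamma=2K\log K+6K$ bits per message. The same holds for $p=\infty$. In particular, the generalized degrees-of-freedom region $\lim_{s\to\infty}\Cg(s\n)/s$ exists and equals $\D_\infty(\n)$.
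\end{theorem}

\subsection{The gap for a fixed field}
If a point of one of the closed regions $\D_p(\n)$ and $\D_\infty(\n)$ lies outside the other, its distance $\delta$ from it is positive. Scaling by $s$ makes this distance $\delta s$. Replacing $s\D_\infty(\n)$ by $\Cg(s\n)$ costs at most $\gamma$. Theorems \ref{T:toy}--\ref{T:gap} therefore give the main result.

\begin{theorem}\label{T:main}
Let $K\ge K_0$, and let $\n$ be the level vector of Theorem \ref{T:char}, extended by weak users. For every prime $p$ there is $\delta_p>0$ such that the following holds for all $s>0$. Each of the Gaussian capacity region $\Cg(s\n)$ and the deterministic capacity region $\D_p(s\n)$ contains a rate tuple at distance at least $\delta_ps-\gamma$ from the other. For $p=2$, the same holds for every $K\ge14$, with the level vector of Theorem \ref{T:toy} extended by weak users.
\end{theorem}

\subsection{The shape of the Gaussian region}
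The GYC cannot imitate any one field without loss. It can, however, imitate many fields together at almost no loss, and this has a strong consequence.

Let $\n$ and $\R(\kappa)$ be as in Theorem \ref{T:char}, and let $Q$ be a product of distinct primes. For each prime $q\mid Q$, take a code over $\F_q$ with rates close to $\R(1/q)$, all codes having the same length. By the Chinese remainder theorem, together they form one code for the DYC over $\mathbb Z_Q$.

Represent its symbols by integers in $[0,Q)$, and run many copies. By (H1), every DYC with $p\ge KQ$ simulates each uplink level at cost $\log(KQ)$. Each downlink level costs $\log Q$. Hence
\begin{equation}\label{E:crt}
\frac1{\log(KQ)}\sum_{q\mid Q}(\log q)\,\R(1/q)\ \in\ \D_\infty(\n).
\end{equation}

Suppose that $\D_\infty(\n)$ is a polytope. It contains $\R(0)$, but no $\R(\kappa)$ with $\kappa>0$. So one of its finitely many defining inequalities, say $\boldsymbol\mu\cdot\R\le\mu_0$, is violated for arbitrarily small $\kappa$. This forces $\boldsymbol\mu\cdot\R(\kappa)=\mu_0+\mu_1\kappa$ with $\mu_1>0$. Applied to \eqref{E:crt}, the inequality gives
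\[
\mu_1\sum_{q\mid Q}\frac{\log q}{q}\ \le\ \mu_0\log K
\]
for every $Q$. This contradicts the divergence of the sum of the reciprocals of the primes.

\begin{theorem}\label{T:poly}
For $K\ge K_0$ and $\n$ as in Theorem \ref{T:main}, the generalized degrees-of-freedom region $\D_\infty(\n)$ of the GYC is not a polytope.
\end{theorem}

\begin{corollary}
For these $K$ and $\n$, there is no family of polyhedra $\mathcal P_s$, each defined by a bounded number of linear inequalities, whose gap to $\Cg(s\n)$ is $o(s)$. This holds even if the coefficients depend on $s$.
\end{corollary}
\begin{proof}
Otherwise $\mathcal P_s/s$ converges to $\D_\infty(\n)$. Normalize the inequalities to have unit normals, and tighten each until it supports $\mathcal P_s/s$. Along a subsequence, they converge to inequalities defining a polyhedron $\mathcal P\supseteq\D_\infty(\n)$. Every interior point of $\mathcal P$ eventually lies in $\mathcal P_s/s$, and hence in $\D_\infty(\n)$. The region $\D_\infty(\n)$ has nonempty interior, since it contains all $\R\ge0$ with $\sum R_{jk}\le n_K$. Thus $\mathcal P=\D_\infty(\n)$, contradicting Theorem \ref{T:poly}.
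\end{proof}

\section{Conclusion}\label{S:concl}
The constant-gap characterization of the three-user Y-channel has no analogue of the same form for large $K$. The binary deterministic model fails in both directions with fourteen users. With a larger fixed number of users, every fixed finite field fails in both directions, and no bounded list of linear inequalities approximates the Gaussian capacity region. A constant gap is restored when the prime grows with the SNR.

We have not optimized $K_0$ or computed $\delta_p$, and the smallest number of users at which the binary model fails is not determined. Our converses use two different SNR exponents. Whether the two models can be separated for adaptive codes when all users have the same SNR remains open.

\end{document}
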